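# The Price of Conditional Unbiasedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities, including the target of weighted importance sampling, have no unbiased estimator from a fixed number of samples. They can still be estimated without bias if the estimator may abstain and is judged only when it answers. We determine how often such an estimator must abstain. For rational functions of bounded means, the least abstention probability from $n$ samples is $e^{-nI+o(n)}$. Here $I$ is the smallest Rényi divergence of an importance weight, allowed to be *complex*, that moves the sampling distribution onto a pole of the function. The lower bound $e^{-nI}$ holds for every $n$, and the exponent is attained by estimators that are also asymptotically efficient. On finite sample spaces we characterize all achievable trade-offs between sampling distributions. As an application, we find the least failure rate of exact sampling from proposals with unnormalized weights. Rejection sampling is optimal if at least half of the target's mass has the largest permitted weight, and is exponentially suboptimal otherwise.

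## Introduction

Estimating an expectation under one distribution from samples of another often requires a division. If importance weights are known only up to a constant, the target is a ratio of two means, and *weighted importance sampling* (WIS) estimates it with bias. No other estimator removes this bias, because the mean of a fixed-sample estimator is a polynomial in the sampling distribution (Halmos, 1946).

Thomas and Brunskill (2016) argued for a weaker requirement. Their estimator, *importance sampling with unequal support* (US), is unbiased given that some sample lands in the support of the target. If that support has probability $c$, then with probability $(1-c)^n$ there is nothing to report. They showed that this conditional guarantee suffices for confidence bounds and can come with much lower variance.

For US, it is clear when to abstain: the data contain no information about the target. In general it is not clear at all. Even when every weight is positive, so that every sample is informative, a conditionally unbiased version of WIS must sometimes abstain. How often, and at what cost in variance?

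We answer both questions. Abstention is forced by distributions at which the target is undefined, including "distributions" with negative or complex masses. These give a lower bound for every sample size. Our main theorem shows that they are the only obstruction at the exponential scale, and that meeting the bound costs nothing in asymptotic variance.

The closest earlier work concerns exact simulation. Rejection sampling (von Neumann, 1951) and the block simulations of Mossel and Peres (2005) are conditionally exact procedures. For rational functions of dice, see also Morina et al. (2019) and Paes Leme and Schneider (2026). Nacu and Peres (2005) linked exponential running-time tails of Bernoulli factories to analyticity, and we borrow their device of evaluating probabilities at complex parameters. Taylor (2026) characterizes power-law tails. Block and Polyanskiy (2023) show that rejection sampling is nearly optimal for *approximate* sampling in a worst-case sense, and Shin et al. (2026) give a parameter-free approximate sampler. To our knowledge, the optimal abstention exponent was not known even for a ratio of two means.

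## Problem Setting and Conditional Unbiasedness

Let $\mathcal K\subset\mathbb R^m$ be a known polytope with nonempty interior. We observe i.i.d. samples $X_1,\dots,X_n$ from an unknown distribution $g$ on $\mathcal K$. Typically $X$ is a vector of bounded features of an arbitrary observation. We wish to estimate

$$\theta(g):=\frac{N(\mu)}{D(\mu)},\qquad \mu:=\mathbf E_g[X],$$

where $N$ and $D$ are coprime real polynomials. We take $D$ nonconstant, since otherwise a U-statistic is unbiased and never abstains. Call $g$ *regular* if $D(\mu)\ne0$.

An estimator may use independent randomness, and either returns a number $T$ or abstains. It is *valid* if, for every regular $g$, it answers with positive probability and

$$\mathbf E_g[T\mid\text{answer}]=\theta(g).$$

We write $b(g)$ for its abstention probability. The usual efficiency bound is $\sigma^2(g):=\mathbf E_g[\psi(X)^2]$, where $\psi(x):=\nabla(N/D)(\mu)\cdot(x-\mu)$.

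Restricting to rational functions of $\mu$ loses nothing, because $\mathbf E_g[T\mid\text{answer}]$ is a ratio of polynomials in $g$. We call $\theta$ *estimable* if it has a valid estimator for some $n$. Property 1 in the supplemental document gives a test for this. On a finite sample space, every bounded ratio of polynomials with nonnegative coefficients in the probabilities passes the test. Examples include conditional probabilities and sums of their products, such as finite-horizon policy values.

## An Illustrative Example

Suppose that a sample is *light*, with weight $1/2$, or *heavy*, with weight $1$. These have unknown probabilities $p_1$ and $p_2$. The target distribution gives them odds $p_1:2p_2$, and $\theta$ is the target probability of a heavy sample. Any procedure that returns an exact draw from the target gives a valid estimator.

Rejection sampling accepts each sample with probability equal to its weight. It abstains with probability $(p_1/2)^n$.

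Alternatively, read the samples in pairs. If both are light, return one of them. If they differ, return the heavy one. If both are heavy, move to the next pair. The output odds are $p_1^2:2p_1p_2$, which is again correct. For even $n$, this rule abstains with probability $p_2^n$. At $p_2=0.1$ the two abstention probabilities are $0.45^n$ and $0.1^n$.

The two rules abstain on opposite kinds of data. However, both $(p_1/2)^n$ and $p_2^n$ equal one at $(p_1,p_2)=(2,-1)$. This is the signed distribution under which the mean weight is zero.

## Complex Importance Weights

Call an integrable function $L:\mathcal K\to\mathbb C$ a *pole weight* for $g$ if

$$\mathbf E_g[L(X)]=1\qquad\text{and}\qquad D\big(\mathbf E_g[L(X)X]\big)=0 .$$

With norms taken under $g$ and $1/t+1/t^*=1$, define

$$I(g):=\inf\big\{\,t\log\|L\|_{t^*}\;:\;1\le t<\infty,\ L\text{ is a pole weight}\,\big\},\tag{1}$$

where $\inf\emptyset=\infty$. For an ordinary importance weight $L\ge0$, the quantity $t\log\|L\|_{t^*}$ is the Rényi divergence of order $t^*$. In that case it is smallest in the Kullback–Leibler limit $t\to\infty$. For complex weights other orders can be better.

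## Theoretical Analysis

All proofs are in the supplemental document. We begin with the limits that every estimator faces.

**Theorem 1.** *For every $n$, every valid estimator, and every regular $g$,*

$$b(g)\ge e^{-nI(g)}\qquad\text{and}\qquad \operatorname{Var}_g(T\mid\text{answer})\ge(1-b(g))\frac{\sigma^2(g)}{n}.$$

Our main result is that both limits can be reached together.

**Theorem 2.** *Let $\theta$ be estimable and $g_0$ regular. There are valid estimators $T_n$, for all large $n$, whose abstention probabilities satisfy*

$$\lim_{n\to\infty}b_n(g_0)^{1/n}=e^{-I(g_0)}.$$

*At every regular $g$, the same estimators satisfy $b_n(g)\to0$ and $n\operatorname{Var}_g(T_n\mid\text{answer})\to\sigma^2(g)$.*

The estimators are tuned to $g_0$, but a wrong guess affects neither their validity nor their efficiency. Some tuning is unavoidable, and the next theorem describes exactly what a single sequence of estimators can do.

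Fix an *alphabet* $x_1,\dots,x_d\in\mathcal K$ that contains the vertices of $\mathcal K$, and consider only distributions $p$ on it. Let $\Delta$ be the probability simplex and $\Delta^\circ$ its relative interior. A *pole* is a vector $z\in\mathbb C^d$ with $\sum_iz_i=1$ and $D(\sum_iz_ix_i)=0$. Call $e:\Delta^\circ\to[0,\infty)$ *achievable* if one sequence of valid estimators has $\limsup_n n^{-1}\log b_n(p)\le-e(p)$ for every $p\in\Delta^\circ$.

**Theorem 3.** *Let $\theta$ be estimable. Then $e$ is achievable if and only if for every pole $z$ there is a $q\in\Delta$ such that*

$$\sum_iq_i\log\frac{|z_i|}{p_i}\ge e(p)\qquad\text{for all }p\in\Delta^\circ.\tag{2}$$

Informally, each pole forces abstention near some empirical distribution $q$. The designer chooses where, and the choices for different poles do not interfere. Taking $e$ constant gives a guarantee that needs no tuning.

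**Corollary 1.** *Let $\theta$ be estimable, and suppose $D$ has no zero in $\mathcal K$. The least possible value of $\sup_gb(g)$ is $(\min_z\|z\|_1)^{-n+o(n)}$, where $z$ ranges over the poles for the alphabet of vertices.*

Nonreal poles matter. For a coin with bias $\mu$, the target $\mu^2/(\mu^2+(1-\mu)^2)$ has only the poles $z=\frac12(1\pm i,1\mp i)$. Its optimal worst-case abstention probability is therefore $2^{-n/2+o(n)}$.

### Application to Illustrative Example

The only pole is $(2,-1)$. Theorem 1 with $t=1$ gives $b(p)\ge\min(p_1/2,p_2)^n$. So for even $n$, the better of our two rules is exactly optimal.

By Theorem 3, an exponent is achievable exactly when it is bounded by $q\log(2/p_1)+(1-q)\log(1/p_2)$ for a single $q\in[0,1]$. No estimator is therefore optimal everywhere. The choice $q=2/3$ guarantees exponent $\log3$, whereas rejection sampling guarantees $\log2$.

## Application to Weighted Importance Sampling

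Let each observation have a weight $W\in[0,1]$ and a value $Y\in[0,1]$, with arbitrary joint distribution $g$. The target distribution is $f\propto Wg$, and $\theta=\mathbf E[WY]/\mathbf E[W]$. This is our setting with $X=(W,WY)$. The normalizing constant $\mathbf E[W]$ is unknown. If it were known, ordinary importance sampling would be unbiased without abstaining.

An *exact sampler* either abstains or returns one of the $n$ observations. Whenever $\mathbf E[W]>0$, it must answer with positive probability, and its answer must have distribution $f$.

**Theorem 4.** *Fix $g$ with $\mathbf E[W]>0$. Both for valid estimators and for exact samplers, the least abstention probability $b_n^*$ at $g$ satisfies $b_n^*\ge\varrho^n$ and $(b_n^*)^{1/n}\to\varrho$, where*

$$\varrho:=\sup_{t\ge1}\ \min_{\lambda\in\mathbb R}\ \mathbf E_g\,|1-\lambda W|^t .$$

*This rate is attained by asymptotically efficient estimators with values in $[0,1]$. If $f(W=1)\ge1/2$, rejection sampling attains $b_n^*=(1-\mathbf E[W])^n$ for every $n$. Otherwise $\varrho<1-\mathbf E[W]$.*

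| Weights | Rejection sampling | Optimal |
|---|---|---|
| $W\in\{0,1\}$, $\Pr(W=1)=c$ | $1-c$ | $1-c$ |
| $W\in\{\frac12,1\}$, $\Pr(W=1)=0.1$ | $0.45$ | $0.1$ |
| $W$ uniform on $[0,1]$ | $1/2$ | $\sqrt2-1$ |
| Worst case, $W$ known to lie in $[a,1]$, $0<a<1$ | $1-a$ | $\frac{1-a}{1+a}$ |

Table 1: Limits of $b_n^{1/n}$. The first three rows follow from Theorem 4, and the last from Corollary 1.

The first row is the setting of Thomas and Brunskill's opening example, where US averages the samples in the target's support. No valid estimator that does not know $c$ can answer more often. For general weights, the term $t=2$ gives $\varrho\ge1-\mathbf E[W]^2/\mathbf E[W^2]$. The familiar effective sample size is thus one member of a family of constraints that together determine the rate.

## Conclusion and Future Work

The cost of conditional unbiasedness is an exponentially small abstention probability, and its exponent is a divergence to the complex poles of the target. There is no first-order cost in variance. Our lower bounds hold at every sample size. The matching construction is asymptotic, and we do not bound its $o(n)$ term or its computational cost. Finding practical estimators with the optimal exponent remains open.

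# Supplemental Document

We prove Theorem 1, then the finite-alphabet Theorem 3, and then deduce the remaining results.

### Proof of Theorem 1

Let $\chi(x_1,\dots,x_n)\in[0,1]$ be the probability of abstaining given the data. For a measure $\nu$ of total mass one, put

$$\alpha(\nu):=\int(1-\chi)\,d\nu^{\otimes n},\qquad \tau(\nu):=\int\mathbf E[T\mathbf 1_{\text{answer}}\mid\text{data}]\,d\nu^{\otimes n}.$$

Let $L$ be a pole weight. The measure $Lg$ is a complex affine combination of finitely many probability measures. Add the point masses at the vertices of $\mathcal K$ to this list. Some strictly positive mixture of the list is regular, so $\tau$ is defined on all its affine combinations. Both $\alpha$ and $\tau$ are polynomials in the coefficients. The identity

$$\tau(\nu)D(\mu_\nu)=\alpha(\nu)N(\mu_\nu),\qquad \mu_\nu:=\int x\,d\nu,$$

holds for regular mixtures, and hence for all complex affine combinations.

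So $\alpha(\nu)=0$ when $D(\mu_\nu)=0\ne N(\mu_\nu)$. By coprimality, such values of $\mu_\nu$ are dense in the complex zero set of $D$. Perturbing $Lg$ by masses at the vertices and using continuity gives $\alpha(Lg)=0$. By Hölder's inequality and $\chi^t\le\chi$,

$$1=\mathbf E_g\Big[\chi\prod_iL(X_i)\Big]\le b(g)^{1/t}\|L\|_{t^*}^n .$$

This is the first claim.

For the second, differentiate the validity identity along $(1+\epsilon\psi)g$ at $\epsilon=0$. This gives

$$\mathbf E_g\Big[\mathbf 1_{\text{answer}}(T-\theta)\sum_i\psi(X_i)\Big]=(1-b)\sigma^2,$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

### Estimators as polynomials

Fix an alphabet. A *form* is a homogeneous polynomial $F=\sum_kF_kz^k$ in $z_1,\dots,z_d$. We write $F\preceq G$ for coefficientwise inequality, and $|F|$ for the form with coefficients $|F_k|$. Let $s:=\sum_iz_i$. The *normalized coefficients* of a form of degree $n$ are $F_k/\binom nk$, where $\binom nk$ is multinomial. The letters $c$ and $C$ now denote positive constants that may change between uses.

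Substitute $\sum_iz_ix_i/s$ into $N$ and $D$, and multiply both by the least power of $s$ that clears denominators. This gives coprime forms of equal degree, which we also call $N$ and $D$. Let $P$ be the sum of the monomials that occur in either one.

For any estimator, $\alpha(p):=\Pr_p(\text{answer})$ and $\tau(p):=\mathbf E_p[T\mathbf 1_{\text{answer}}]$ are forms of degree $n$. They satisfy $0\preceq\alpha\preceq s^n$, and every monomial of $\tau$ occurs in $\alpha$. Conversely, any such pair defines an estimator: on seeing counts $k$, answer with probability $\alpha_k/\binom nk$ and return $\tau_k/\alpha_k$. Conditional unbiasedness means $\tau D=\alpha N$. By coprimality, this is equivalent to

$$\alpha=D\beta,\qquad\tau=N\beta\qquad\text{for some form }\beta .$$

The abstention probability is the form $b=s^n-\alpha$.

The following test is a version of the positivity theorems of Pólya (1928) and Handelman (1985). The use of Pólya's theorem in exact simulation is due to Mossel and Peres (2005).

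**Property 1.** *A valid estimator exists on the alphabet if and only if $D\ge cP$ on $\Delta$, after changing the signs of $N$ and $D$ if necessary. In that case there is a positive multiple $Q$ of some power $P^K$ such that $A:=QD$, of degree $\ell$, satisfies*

$$cPQ\preceq A\preceq s^\ell .\tag{3}$$

*Proof.* For forms of given degrees, $|F|(p)\,|G|(p)\le C|FG|(p)$ for all positive vectors $p$. At $p=(1,\dots,1)$ this follows from compactness, and rescaling the variables gives the general case. Given a valid estimator, it follows that on $\Delta^\circ$

$$P(p)\,|\beta|(p)\le C(\alpha+|\tau|)(p)\le C\alpha(p)\le C\,|D(p)|\cdot|\beta|(p).$$

So $D$ has constant sign on $\Delta^\circ$ and dominates $P$.

Conversely, suppose $D\ge cP$. Introduce a variable $y_a$ for each monomial $z^a$ of $P$. Let $S:=\sum_ay_a$ and $\hat D:=\sum_aD_ay_a$. Let $f_1,f_2,\dots$ be finitely many homogeneous generators of the ideal of relations among these monomials. Their nonnegative common zeros are limits of points $(z^a)_a$ with $z\ge0$ (Geiger et al., 2006, Theorem 3.2). Hence $\hat D\ge cS$ at those zeros. By compactness, for $j$ and $C$ large the form

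$$\hat DS^{2j-1}+C\sum_if_i^2S^{2(j-\deg f_i)}$$

is positive on the closed simplex. Pólya's theorem states that such a form, multiplied by a large power of $S$, has all its coefficients positive. Substituting $y_a=z^a$ gives $P^KD\succeq cP^{K+1}$, and scaling gives (3). The pair $(\alpha,\tau)=(A,QN)$ is then a valid estimator. ∎

We call $(A,QN)$ the *base estimator*. Rounding $X$ randomly to a vertex, with its mean preserved, shows that $\theta$ is estimable exactly when the test holds for the alphabet of vertices. The construction does not use coprimality, and the necessity argument uses validity only on $\Delta^\circ$. It is therefore enough to check the test on any representation of the ratio.

Call a set of letters *blind* if it contains the support of no monomial of $P$. Subsets of blind sets are blind. By Property 1, a point $p\in\Delta$ has $D(p)=0$ exactly when its support is blind.

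**Property 2.** *Suppose $D\ge cP$ on $\Delta$. If $F$ is a form of degree $n\ge2$ and $|DF|\preceq2s^{n+\deg D}$, then $|F|\preceq n^Cs^n$, with $C$ independent of $F$ and $n$.*

*Proof.* Fix $k$ and let $q_i:=(k_i+1)/(n+d)$. Use the supremum norm on the torus $|z_i|=q_i$. By Bernstein's inequality, $|F(z)|\ge\|F\|_\infty/2$ on some cube of angles with side $1/(dn)$. Lagrange interpolation in each variable shows that $|D(z)|\ge n^{-C}\|D\|_\infty$ somewhere in that cube. Also $\|D\|_\infty\ge D(q)\ge n^{-C}$ and $\|DF\|_\infty\le2$. Hence $|F_k|q^k\le\|F\|_\infty\le n^C$. The claim follows because $\binom nkq^k\ge n^{-C}$. ∎

### Proof of Theorem 3

*Necessity.* At a pole $z$ we have $b_n(z)=1$. So some term satisfies $(b_n)_k|z^k|\ge(n+1)^{-d}$, and then $b_n(p)\ge(n+1)^{-d}p^k/|z^k|$ for all $p$. Any subsequential limit $q$ of $k/n$ satisfies (2).

For sufficiency we prove a stronger statement.

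**Property 3.** *If $\theta$ is estimable and (2) can be satisfied at every pole, then $e$ is achieved by uniformly bounded valid estimators with $\beta\succeq0$. For each $\eta>0$, uniformly on $\{p\in\Delta:D(p)\ge\eta\}$, they satisfy $b_n(p)\to0$ and*

$$\operatorname{Var}_p(T_n\mid\text{answer})\le\sigma^2(p)/n+O(n^{-3/2}).$$

*Proof.* We start from a rule that abstains rarely and show that its answer form is very close to a multiple of $D$. We then correct it so that its coefficients are probabilities again. The approximation step plays the role of the extension theorem of Zhang (1995), and we derive it from Gelfand's spectral radius formula.

Until Step 7, fix a nonempty finite set $\mathcal S\subset\Delta^\circ$ and $\varepsilon\in(0,1)$. Write $H$ for entropy and $|z|$ for the vector of moduli. Letting $p\to q$ in (2) gives

$$H(q)+q\cdot\log|z|\ge0.\tag{4}$$

If the pole $z$ lies in $\Delta$, then (4) forces $q=z$. Hence

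$$\mathrm{KL}(q\|p)\ge e(p)\quad\text{whenever }q\in\Delta\text{ has blind support.}\tag{5}$$

In particular, $p(\mathcal F)\le\exp(-e(p))$ for every blind set $\mathcal F$.

**Step 1: a norm on polynomials.** For $q\in\Delta$ let

$$\lambda_p(q):=-q\cdot\log p-e(p)+\varepsilon,\qquad \varphi(q):=\min\Big\{H(q),\ \min_{p\in\mathcal S}\lambda_p(q)\Big\}.$$

For $k$ of total degree $|k|$, put $\omega_k:=\exp(|k|\varphi(k/|k|))$, with $\omega_0:=1$. Since $\varphi$ is concave, $\omega_{k+k'}\ge\omega_k\omega_{k'}$. So the complex power series with $\|F\|:=\sum_k|F_k|/\omega_k<\infty$ form a commutative Banach algebra.

Take its quotient by the closed ideal generated by $D$, and write $[F]$ for the quotient norm. The characters of the quotient are evaluations at the zeros of $D$ with $|z^k|\omega_k\le1$ for all $k$. These form the compact set

$$Z:=\{z: D(z)=0,\ \ \varphi(q)+q\cdot\log|z|\le0\text{ for all }q\in\Delta\}.$$

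Gelfand's formula states that

$$\lim_{j\to\infty}[F^j]^{1/j}=\max_{z\in Z}|F(z)|.\tag{6}$$

Taking homogeneous parts and real parts does not increase the norm. So for a real form $F$, there is a real form $F'$ with $\|F-DF'\|=[F]$.

**Step 2: the shape of $Z$.** We first record an implication. If $z\in Z$ and $q\in\Delta$ satisfy

$$H(q)+q\cdot\log|z|\ge0,\qquad\lambda_p(q)+q\cdot\log|z|>0\quad(p\in\mathcal S),\tag{7}$$

then $\|z\|_1\le1$. Otherwise the first expression, which is concave in $q$, would be positive at $|z|/\|z\|_1$. Moving $q$ slightly toward that point would make all the expressions in (7) positive, contradicting $z\in Z$.

Let $O$ be the open set of $z\ne0$ for which $q=|z|/\|z\|_1$ has $\lambda_p(q)>H(q)$ for all $p\in\mathcal S$. By (5), $O$ contains every nonzero $z$ with blind support. By the definition of $Z$, we have $\|z\|_1\le1$ on $Z\cap O$.

Let $z_{\mathcal F}$ be the restriction of $z$ to $\mathcal F$, and put

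$$\xi(z):=\max\Big\{|s(z)|,\ \max_{\mathcal F\text{ blind}}\|z_{\mathcal F}\|_1\Big\}.$$

We claim that $\xi<1$ on $Z\setminus O$. Take $z\in Z$ with $\xi(z)\ge1$.

- If $|s(z)|\ge1$, use the $q$ that (2) gives for the pole $z/s(z)$. It satisfies (7), by (2) and (4). So $\|z\|_1=|s(z)|=1$, and the nonzero entries of $z$ have a common phase. Then $D(|z|)=0$, so $z$ has blind support.
- If $\|z_{\mathcal F}\|_1\ge1$ for a blind $\mathcal F$, then $q=|z_{\mathcal F}|/\|z_{\mathcal F}\|_1$ satisfies (7), by (5). So $\|z\|_1\le1$, and $z$ is supported in $\mathcal F$.

In both cases $z\in O$, which proves the claim.

Write $s^\kappa=u+v$, where $v$ collects the terms with blind support. We fix $\kappa\ge(d+1)/\varepsilon$ so large that

$$|u(z)|+|v(z)|\le1\text{ on }Z,\quad\text{with equality only if }u(z)=0.\tag{8}$$

To see that this is possible, note that on the compact set $Z\setminus O$ the sum is at most $(1+2^{d+1})\xi^\kappa$, which is below one for large $\kappa$. On $Z\cap O$ it is at most $\|z\|_1^\kappa\le1$. Suppose equality holds there and $u(z)\ne0$. Then the support of $z$ is not blind, and all nonzero terms of $u(z)$ have one phase. Choose $k$ of degree $\kappa-1$ with the same support as $z$. The monomials $z^kz_i$, for $i$ in that support, all occur in $u$. So the nonzero $z_i$ have one phase and $D(|z|)=0$, a contradiction.

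**Step 3: an approximate multiple of $D$.** For large $M$, let $n_1:=\kappa M$, $\Lambda:=\lceil M/\log M\rceil$, and

$$U:=\sum_{j\ge\varepsilon M}\binom Mju^jv^{M-j},\qquad U':=s^{n_1}-U\succeq0 .$$

We claim that

$$\limsup_{M\to\infty}\,[U/u^\Lambda]^{1/M}<1.\tag{9}$$

It suffices to bound the largest term along subsequences where $j/M\to\gamma\in[\varepsilon,1]$. Fix a large integer $B$. Put $i:=\lceil\gamma B\rceil-1$ and $i':=\max(\lceil(1-\gamma)B\rceil-1,0)$. For large $M$, the form $u^{j-\Lambda}v^{M-j}$ is $(u^iv^{i'})^{\lfloor M/B\rfloor}$ times at most $2M/B+B$ further factors $u$ or $v$. Applying (6) and then letting $B\to\infty$ gives

$$\limsup\Big(\binom Mj[u^{j-\Lambda}v^{M-j}]\Big)^{1/M}\le\max_{z\in Z}\Big(\frac{|u(z)|}{\gamma}\Big)^\gamma\Big(\frac{|v(z)|}{1-\gamma}\Big)^{1-\gamma},$$

where the last factor is one if $\gamma=1$. By the weighted AM–GM inequality, the function on the right is at most $|u(z)|+|v(z)|$. It also vanishes where $u(z)=0$. So (8) and compactness prove (9).

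Reduce $U/u^\Lambda$ modulo $D$ as in Step 1, and multiply back by $u^\Lambda$, whose norm is at most $e^{o(M)}$. We obtain real forms $R$ and $\beta_1$, both divisible by $u^\Lambda$, with

$$U-R=D\beta_1,\qquad|R|\preceq\delta^2\Omega,\qquad\Omega:=\sum_{|k|=n_1}\omega_kz^k,\qquad\delta:=e^{-cM}.$$

The definition of $\varphi$ gives, for $p\in\mathcal S$,

$$\Omega\preceq(n_1+1)^ds^{n_1},\qquad\Omega(p)\le(n_1+1)^d\exp\big(-n_1(e(p)-\varepsilon)\big).\tag{10}$$

**Step 4: restoring probabilities.** Call $k$ *deep* if $\{i:k_i\ge\Lambda/d\}$ is not blind. Each monomial of $u$ contains a letter outside any given blind set. So every monomial of a multiple of $u^\Lambda$ is deep.

If $k$ is deep, some monomial $z^a$ of $P$ uses only letters with $k_i\ge\Lambda/d$. For large $M$, it follows that $z^k$ is divisible by $z^{Ka}$ and $z^{(K+1)a}$. These are monomials of $Q$ and $A$, respectively.

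A bounded change in $k$ changes $\omega_k$ by a factor of at most $n_1^C$. All monomials of $s^\ell|R|$ are deep, and $\delta$ is exponentially small. Hence $s^\ell|R|\preceq\delta A\Omega$ for large $M$. Define

$$\alpha_1:=s^\ell(U-R)+A(U'-\delta\Omega).$$

This form is divisible by $D$. By $A\preceq s^\ell$ and (10),

$$0\preceq A(s^{n_1}-2\delta\Omega)\preceq\alpha_1\preceq s^\ell U+AU'\preceq s^{n_1+\ell}.$$

By (5), $v(p)\le2^d\exp(-\kappa e(p))$. Also $U'(p)\le2^Mv(p)^{(1-\varepsilon)M}$. So for $p\in\mathcal S$,

$$1-\alpha_1(p)\le U'(p)+2\delta\Omega(p)\le2\exp\big(-n_1((1-\varepsilon)e(p)-\varepsilon)\big).\tag{11}$$

**Step 5: bounding the answers.** Given $n$, let $J:=\lceil n^{1/4}\rceil$. After discarding fewer than $\kappa$ samples, we may suppose that $n=n_1+\ell(J+1)$. We try the base estimator on $J$ blocks and use $\alpha_1$ if they all abstain. With $V:=s^\ell-A$, the answer form is

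$$\alpha:=(s^{\ell J}-V^J)s^{n_1+\ell}+V^J\alpha_1.\tag{12}$$

Thus $0\preceq\alpha\preceq s^n$ and $b(p)=V(p)^J(1-\alpha_1(p))$. In particular, $\alpha(p)>0$ whenever $D(p)>0$.

We have $\beta:=\alpha/D=Q\Gamma+\beta_2$, where $\beta_2:=V^Js^\ell\beta_1$ and

$$\Gamma:=s^{n_1+\ell}\sum_{j=0}^{J-1}V^js^{\ell(J-1-j)}+V^J(U'-\delta\Omega)\succeq\tfrac12s^{n-\ell}.$$

The inequality uses the term $j=0$ and (10).

By Property 2, $|\beta_2|$ is bounded coefficientwise by $n^CV^Js^j$, for the $j$ that matches degrees. The normalized coefficient of $V^Js^j$ at $k$ is the probability that all $J$ blocks abstain on a uniformly shuffled sample with counts $k$. Suppose $k$ is deep. Since $\ell J=o(\Lambda)$, each block answers with conditional probability at least $c(\Lambda/n)^\ell$, whatever happened in earlier blocks. So this coefficient is at most $\exp(-cJ/(\log n)^\ell)$, which is smaller than every power of $1/n$.

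At a deep $k$, the normalized coefficient of $Qs^{n-\ell}$ is at least $n^{-C}$. All monomials of $\beta_2$ are deep. Therefore $|\beta_2|\preceq o(1)\,Q\Gamma$. For large $n$, this gives $\beta\succeq0$ and, by (3),

$$|N\beta|\preceq CPQ\Gamma\preceq C\alpha .$$

So $\tau:=N\beta$ defines a valid estimator. Its answers are bounded by a constant that does not depend on $n$, $\mathcal S$ or $\varepsilon$.

**Step 6: variance.** Fix $p$ with $D(p)\ge\eta$, and write $\theta=\theta(p)$. Then $b(p)\le V(p)^J\le e^{-cJ}$. Given the counts, let $a$ be the probability of answering and $T$ the answer. The random variable $\Psi:=a(T-\theta)$ is the normalized coefficient of $(N-\theta D)\beta$ at the observed counts. Split it as $\Psi'+\Psi''$ according to the two terms of (12).

Property 2, applied to $\alpha_1/D$, bounds $|\Psi''|$ by $n^C$ times the normalized coefficient of $V^Js^{n_1+\ell}$. Hence $\mathbf E_p[(\Psi'')^2]\le n^CV(p)^J$.

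The variable $\Psi'$ is a U-statistic of order $\ell J$. Its bounded kernel is the first answer among $J$ blocks minus $\theta$, or zero if there is none. Under $p'$ it has mean $(1-V(p')^J)(\theta(p')-\theta)$. Differentiating at $p$ shows that its linear Hoeffding component is $(1-V(p)^J)n^{-1}\sum_i\psi(X_i)$.

In the decomposition of Hoeffding (1948), the kernel's variance at order $j$ is multiplied by $\binom{\ell J}j/\binom nj\le(\ell J/n)^j$. Hence $\mathbf E_p[(\Psi')^2]\le\sigma^2/n+O(n^{-3/2})$. Finally,

$$\mathbf E_p[a(T-\theta)^2]=\mathbf E_p[\Psi^2]+\mathbf E_p[a(1-a)(T-\theta)^2]\le\mathbf E_p[\Psi^2]+Cb(p).$$

Dividing by $1-b(p)$ gives the variance bound. Once $n$ is large, its constants do not depend on $\mathcal S$ or $\varepsilon$.

**Step 7: all $p$ at once.** Choose a $q_z$ satisfying (2) for each pole $z$. We may replace $e$ by the larger function $\inf_zq_z\cdot\log(|z|/p)$. This function is 1-Lipschitz for the distance $\max_i|\log(p_i/p_i')|$. So is $n^{-1}\log b_n$, because $b_n\succeq0$. Now let $\mathcal S$ increase to a countable dense set and let $\varepsilon\to0$, both sufficiently slowly with $n$. By (11), the resulting sequence achieves $e$. ∎

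### Proof of Corollary 1

For a pole $z$, take $p=|z|/\|z\|_1$, and $L=z/p$ on its support. Theorem 1 with $t=1$ gives $b(p)\ge\|z\|_1^{-n}$.

Conversely, round $X$ to the vertices while preserving its mean. The constant $e=\log\min_z\|z\|_1$ satisfies (2) with $q=|z|/\|z\|_1$. For uniformity, note that $b_n(p')\le(1+\varepsilon)^nb_n(p)$ whenever $p'\le(1+\varepsilon)p$. Finitely many $p\in\Delta^\circ$ cover $\Delta$ in this way. ∎

### Proof of Theorem 2

First consider a finite alphabet, a point $p\in\Delta^\circ$ and a pole $z$. Let $q$ range over distributions on the support of $z$. Then

$$\begin{aligned}\max_{\mathrm{KL}(q\||z|)\le0}q\cdot\log\frac{|z|}p&\overset{(a)}=\inf_{\lambda>0}\max_q\Big\{q\cdot\log\frac{|z|}p-\lambda\,\mathrm{KL}(q\||z|)\Big\}\\&\overset{(b)}=\inf_{r>1}\frac1{r-1}\log\sum_i|z_i|^rp_i^{1-r},\end{aligned}\tag{13}$$

where **(a)** is the minimax theorem and **(b)** is the Gibbs variational formula with $r=1+1/\lambda$. The infimum of (13) over poles is $I(p)$. A maximizing $q$ also has $q\cdot\log(|z|/p')\ge0$ for every $p'$. So Property 3 applies to the function that equals $I(p)$ at $p$ and zero elsewhere.

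Now, for $j\ge2$, triangulate $\mathcal K$ with mesh at most $1/j$. Round $X$ to a vertex $X^{(j)}$ of its simplex, using barycentric probabilities. This preserves $\mu$ and $\theta$. Let $\hat X^{(j)}$ equal $X^{(j)}$ with probability $1-1/j$, and otherwise be a uniformly chosen letter. Let $p^{(j)}$ and $\hat p^{(j)}$ be their distributions under $g_0$.

Apply the preceding paragraph at $\hat p^{(j)}$, and run the resulting estimators on $X^{(j)}$. Since $(1-1/j)p^{(j)}\le\hat p^{(j)}$, their exponent at $g_0$ is at least $I(\hat p^{(j)})-2/j$. We claim that

$$\liminf_jI(\hat p^{(j)})\ge I(g_0).\tag{14}$$

Given (14), let $j\to\infty$ sufficiently slowly with $n$, using Property 3 with $\eta=1/j$. The efficiency bounds for the rounded variables converge to $\sigma^2(g)$. This gives all the upper bounds in Theorem 2, and Theorem 1 gives the matching lower bounds.

To prove (14), suppose $I(\hat p^{(j)})<I'<\infty$ along a subsequence. Choose pole weights $L_j=L_j(\hat X^{(j)})$ and orders $r_j>1$ with $\mathbf E|L_j|^{r_j}\le e^{(r_j-1)I'}$. We may assume $r_j\to r\in[1,\infty]$.

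The $L_j$ are uniformly integrable. This is immediate if $r>1$. If $r=1$, it follows from $\mathbf E|L_j|\ge1$ and

$$\mathbf E\big[|L_j|\log|L_j|\big]\le\frac{\mathbf E|L_j|^{r_j}-\mathbf E|L_j|}{r_j-1}\le I'+o(1).\tag{15}$$

Take a weak subsequential limit in $L^1$, and let $L$ be its conditional expectation given $X$. Since $\hat X^{(j)}\to X$ boundedly in probability, $\mathbf E[L_j\hat X^{(j)}]\to\mathbf E[LX]$. So $L$ is a pole weight for $g_0$.

If $r>1$, weak lower semicontinuity gives $\|L\|_{r'}\le e^{(1-1/r)I'}$ for all $1<r'<r$, and hence for $r'=r$. So $I(g_0)\le I'$.

If $r=1$, then $\mathbf E|L_j|\to1=\mathbf E[L_j]$, which implies $\|L_j-|L_j|\|_1\to0$. Hence $L\ge0$, and (15) and convexity give $\mathbf E[L\log L]\le I'$. Let $\mathcal F$ be the smallest face of $\mathcal K$ containing $\mathbf E[LX]$. Then $L$ vanishes off $\mathcal F$, so Jensen's inequality gives $-\log g_0(\mathcal F)\le I'$.

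The polynomial $D$ vanishes at a relative interior point of $\mathcal F$. So the vertices of $\mathcal F$ form a blind set, and $D$ vanishes on all of $\mathcal F$. Therefore $\mathbf 1_{\mathcal F}/g_0(\mathcal F)$ is a pole weight, and again $I(g_0)\le I'$. ∎

### Proof of Theorem 4

Here $\mathcal K$ is the triangle $\{0\le x^{(2)}\le x^{(1)}\le1\}$, with $D=x^{(1)}$ and $N=x^{(2)}$. Rejection sampling shows that $\theta$ is estimable. The pole weights are those with $\mathbf E[L]=1$ and $\mathbf E[LW]=0$. By the Hahn–Banach theorem, their least $t^*$-norm is $1/\min_\lambda\|1-\lambda W\|_t$, and real $\lambda$ suffice. So $e^{-I(g)}=\varrho$, and Theorems 1 and 2 give the claims about estimators. On every alphabet $0\preceq N\preceq D$, so $\beta\succeq0$ gives answers in $[0,1]$.

An exact sampler yields a valid estimator by returning the selected $Y$. It therefore obeys the same lower bound.

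To construct a sampler, apply the proof of Theorem 2 to $X=(W,0)$. Let $w_i$ be the first coordinate of letter $i$, so that $\alpha=\sum_iw_iz_i\beta$. Given counts $k$, choose letter $i$ with probability $(w_iz_i\beta)_k/\binom nk$, and otherwise abstain. These numbers are nonnegative, sum to at most one, and vanish for letters that are absent. Return a uniformly chosen observation that was rounded to the chosen letter. For any set $B$ of observations,

$$\Pr(\text{output}\in B)=\beta(p)\sum_iw_ip_i\Pr(B\mid\text{letter }i)=\beta(p)\,\mathbf E[W\mathbf 1_B],$$

because rounding preserves the conditional mean of the weight. So the sampler is exact, and its answer probability is $\alpha$.

Finally, $\lambda\mapsto\mathbf E|1-\lambda W|$ is convex and is decreasing for $\lambda\le1$. Its right derivative at $1$ is

$$2\Pr(W=1)-\mathbf E[W]=\mathbf E[W]\big(2f(W=1)-1\big).$$

If this is nonnegative, then $t=1$ gives $\varrho\ge1-\mathbf E[W]$, and rejection sampling meets the lower bound at every $n$.

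If it is negative, some $\lambda$ has $\mathbf E|1-\lambda W|<1-\mathbf E[W]$. By continuity, $\mathbf E|1-\lambda W|^t$ stays uniformly below $1-\mathbf E[W]$ for $t$ in some interval $[1,t_0]$ with $t_0>1$. For $t\ge t_0$, take $\lambda=1$. Since $\Pr(0<W<1)>0$, we have $\mathbf E[(1-W)^t]\le\mathbf E[(1-W)^{t_0}]<1-\mathbf E[W]$. Hence $\varrho<1-\mathbf E[W]$. ∎
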